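\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Iq}{\mathcal{I}_{\rm qu}}
\newcommand{\Ic}{\mathcal{I}_{\rm cl}}

\title{Instrumental Variable Bounds with a Quantum Confounder:\\
No Fixed Number of Instrument Levels Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note concerns the Instrumental Variable (IV) model in which the treatment $X$ and response $Y$ are binary and the instrument $Z$ has $K$ levels. \citet{rr14,rr24} showed that four different independence assumptions lead to the same sharp bounds. Each bound on $P(Y(x)=1)$ is determined by at most two levels of $Z$, and the two counterfactual margins are variation independent. We show that both properties fail when the assumptions are weakened further, by allowing the unmeasured confounder to be a quantum system.

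The first failure is as large as it could be. For every $K\geq3$ we give observed distributions for which the $K$ levels together point identify the average causal effect (ACE). If any one level is deleted, the sharp bounds have width arbitrarily close to $1$, which is the width obtained with no instrument. These distributions falsify the classical model. For a family of distributions that are compatible with it, we find the sharp quantum bounds in closed form. Within this family, using only $k$ levels can lose at least a constant multiple of $k^{-2}$.

\section{Classical and Quantum IV Models}

We write $p_{xy|z}=P(X\!=\!x,Y\!=\!y\mid Z\!=\!z)$, and call $p=(p_{xy|z})$ the observed distribution. Deleting the level $z$ from $p$ gives $p^{-z}$. We let $\pi_i$ be the probability that $Y=1$ when $X$ is set to $i$, so that the ACE is $\pi_1-\pi_0$. For an operator $T$ we put $\bar T=I-T$. The exclusion restriction is assumed throughout. The following three models are in increasing order of generality:

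\begin{itemize}
\item[(cl)] $Z\ind Y(x_0),Y(x_1)$;
\item[(qu)] there are a Hilbert space $H$, a unit vector $\psi\in H$, and self-adjoint operators $0\leq A_z\leq I$ and $0\leq B_0,B_1\leq I$, with every $A_z$ commuting with $B_0$ and $B_1$, such that
\begin{gather*}
p_{00|z}=\langle A_z\bar B_0\rangle,\quad p_{01|z}=\langle A_zB_0\rangle,\quad
p_{10|z}=\langle \bar A_z\bar B_1\rangle,\quad p_{11|z}=\langle \bar A_zB_1\rangle,\\
\pi_i=\langle B_i\rangle,\qquad\text{where }\langle T\rangle=\langle\psi,T\psi\rangle;
\end{gather*}
\item[(mi)] $Z\ind Y(x_0)$ and, separately, $Z\ind Y(x_1)$.
\end{itemize}

We write $\Ic(p)$ and $\Iq(p)$ for the sets of pairs $(\pi_0,\pi_1)$ compatible with $p$ under (cl) and (qu). A choice of $H,\psi,A_z,B_i$ is called a \emph{realization}. Direct sums of realizations show that the set of triples $(p,\pi_0,\pi_1)$ allowed by (qu) is convex.

Model (cl) is assumption (ii) of \citet{rr24}. By their Theorem~1, a distribution of $(Y(x_0),Y(x_1))$ is compatible with $p$ if and only if, for all $z,i,y,\tilde y$,
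\begin{align}
p_{i1|z}\;\leq\;\pi_i&\;\leq\;1-p_{i0|z},\label{eq:nat}\\
P(Y(x_0)\!=\!y,Y(x_1)\!=\!\tilde y)&\;\leq\;p_{0y|z}+p_{1\tilde y|z}.\label{eq:joint}
\end{align}
The same holds under randomization, under single-world independence, and when some random variable $U\ind Z$ suffices to control confounding. By their Theorem~2, $\Ic(p)$ is a rectangle whenever it is non-empty, and each side is determined by at most two levels. For instance, the sharp lower bound on $\pi_0$ is
\begin{equation}\label{eq:rr}
\max_{z\neq\tilde z}\ \max\bigl\{p_{01|z},\;\;p_{01|\tilde z}+p_{11|\tilde z}-p_{11|z}-p_{00|z}\bigr\}.
\end{equation}
For $K=2$ these are the bounds of \citet{bp97}. \citet{song24} extend (\ref{eq:nat}) and (\ref{eq:joint}) to categorical $X$ and $Y$.

Model (mi) gives the natural bounds (\ref{eq:nat}) of \citet{robins89} and \citet{manski90}. These also form a rectangle, and each side is determined by a single level.

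Model (qu) keeps the IV graph but replaces $U$ by a quantum state; the variables $Z,X,Y$ remain classical \citep{hlp14,chaves18}. It differs from (cl) only in that $B_0$ and $B_1$ need not commute. Indeed, if they commute, then $\langle A_zB_0B_1\rangle$, $\langle A_z\bar B_0B_1\rangle$, and so on, define a distribution of $(X,Y(x_0),Y(x_1))$ given $Z=z$ that obeys (cl). Conversely, (cl) has a realization by diagonal matrices. Since products of commuting positive operators are positive, (\ref{eq:nat}) holds under (qu). In particular, the bounds on the ACE have width at most $1$.

The closest earlier work is that of \citet{gmc20}. For $K=2$ they showed that (qu) can violate the Balke--Pearl bounds, and gave a nonlinear bound that remains valid. The violation was observed experimentally by \citet{agresti22}. Instruments with three levels are studied by \citet{chaves18}, \citet{vh19} and \citet{miklin22}. We know of no earlier result on the number of levels that the sharp bounds under (qu) can require.

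Much of this literature takes $H$ to be a finite-dimensional tensor product, with $A_z$ and $B_i$ acting on different factors. Our inequalities hold for every $H$, and every realization that we construct has this special form. Our results therefore hold under either definition.

\section{Identification that Requires Every Level of $Z$}

\begin{theorem}\label{thm:one}
For every $K\geq3$ and $0<\varepsilon<1/2$ there is an observed distribution $p$ with $K$ levels such that:
\begin{itemize}
\item[\rm(a)] $P(X\!=\!0\mid Z\!=\!z)\leq\varepsilon$ for every $z$;
\item[\rm(b)] $\Iq(p)$ consists of exactly one point;
\item[\rm(c)] for every $z$, the set $\Iq(p^{-z})$ contains a segment $[\varepsilon,1-\varepsilon]\times\{t\}$, so that the sharp bounds on the ACE from $p^{-z}$ have width at least $1-2\varepsilon$.
\end{itemize}
\end{theorem}

Thus $\pi_0$ is identified although hardly anyone is untreated, at any level of $Z$. The proof uses five lemmas. The first two are standard; the second is the steering construction of \citet{hjw93}, and it allows us to deal with each level separately.

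\begin{lemma}\label{lem:proj}
Any realization can be replaced by one with the same $(p,\pi_0,\pi_1)$ in which all $A_z$ and $B_i$ are projections.
\end{lemma}

\noindent{\it Proof:} On $H\oplus H$, replace $\psi$ by $(\psi,0)$, $A_z$ by $A_z\oplus A_z$, and $B_i$ by the projection
\[
\begin{pmatrix}B_i&(B_i\bar B_i)^{1/2}\\(B_i\bar B_i)^{1/2}&\bar B_i\end{pmatrix}.
\]
This preserves the required commutation and the probabilities. Now repeat with the roles of the $A_z$ and $B_i$ exchanged.\hfill$\Box$

\begin{lemma}\label{lem:steer}
Let $\rho,\sigma_z,E_0,E_1$ be real symmetric $d\times d$ matrices, where $\tr\rho=1$, $0\leq\sigma_z\leq\rho$, and $E_0,E_1$ are projections. Then there is a realization with $\pi_i=\tr(\rho E_i)$ and
\begin{equation}\label{eq:table}
(p_{00|z},\,p_{01|z},\,p_{11|z})=\bigl(\tr(\sigma_z\bar E_0),\ \tr(\sigma_zE_0),\ \tr((\rho-\sigma_z)E_1)\bigr).
\end{equation}
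\end{lemma}

\noindent{\it Proof:} Let $H\cong\mathbb C^d\otimes\mathbb C^d$ be the $d\times d$ matrices with the trace inner product, and let $\psi=\rho^{1/2}$. Let $B_i$ be left multiplication by $E_i$. Let $A_z$ be right multiplication by $\rho^{-1/2}\sigma_z\rho^{-1/2}$, the inverse being taken on the range of $\rho$.\hfill$\Box$

\bigskip

We call $(\rho,\sigma_z,E_0,E_1)$ a \emph{configuration}, even if its \emph{mass} $\tr\rho$ is not $1$. The triples (\ref{eq:table}) form its \emph{table}. Masses and tables add under direct sums. We will use two kinds of summand.

The first is a $1\times1$ summand in which $(E_0,E_1)$ is a classical response type:
\[
\text{NR}=(0,0),\qquad\text{HE}=(0,1),\qquad\text{HU}=(1,0),\qquad\text{AR}=(1,1).
\]
These stand for Never Recover, Helped, Hurt and Always Recover. At a level $z$ such a summand is \emph{treated} if $\sigma_z=0$, and \emph{untreated} if $\sigma_z=\rho$.

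The second is the $2\times2$ \emph{block} $(a,c,N)$, where $a>0$, $0<c<1$ and $N\geq0$. Let $e_0,e_1$ be the standard basis, and put
\begin{gather*}
f=\sqrt{1-c}\,e_0+\sqrt c\,e_1,\qquad g=\sqrt c\,e_0-\sqrt{1-c}\,e_1,\\
E_0=ff^\top,\qquad E_1=e_1e_1^\top,\qquad\rho=a\,ff^\top+N\,e_0e_0^\top.
\end{gather*}
The block has mass $a+N$. It contributes $ac$ to $\pi_1$ and $Nc$ to $1-\pi_0$. For orthonormal $h,h'$ we have $\det(\rho-shh^\top)=aNc-s\,h'^\top\rho h'$, and hence
\begin{equation}\label{eq:smax}
s\,gg^\top\leq\rho\iff s\leq\frac{aNc}{a+N(1-c)},\qquad
s\,e_1e_1^\top\leq\rho\iff s\leq\frac{aNc}{a(1-c)+N}.
\end{equation}

The next lemma shows that, when $p$ has suitable zeros, any realization behaves like a mixture of blocks. The measures $\alpha$ and $\nu$ play the parts of $a$ and $N$. Here $n$ and $*$ denote two levels of $Z$.

\begin{lemma}\label{lem:main}
Suppose that $p_{00|n}=p_{11|n}=0$, and fix a realization by projections. There are measures $\alpha,\nu$ on $[0,1]$, of masses $p_{01|n}$ and $1-p_{01|n}$, such that
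\begin{equation}\label{eq:pis}
\pi_1=\int c\,d\alpha,\qquad1-\pi_0=\int c\,d\nu,
\end{equation}
and the following hold.
\begin{itemize}
\item[\rm(a)] If $p_{01|*}=0$, there is a measure $\mu$ on $[0,1]$ of mass $p_{00|*}$, with $\int(1-c)\,d\mu=\pi_1-p_{11|*}$, such that for all bounded real Borel functions $\lambda,\tau$,
\begin{equation}\label{eq:quad}
\int\{\lambda+(1-c)\tau\}^2d\mu\;\leq\;\int c(1-c)\tau^2\,d\alpha+\int c\lambda^2\,d\nu.
\end{equation}
\item[\rm(b)] If $p_{10|*}=0$ and $q\equiv p_{00|*}>0$, then $D\equiv1-\pi_0-q$ satisfies
\[
D\geq0,\qquad D(q+D)\leq q\int c(1-c)\,d\alpha.
\]
\end{itemize}
\end{lemma}

\noindent{\it Proof:} Let $C=I-(B_0-B_1)^2$, as in the theory of two projections \citep{halmos69}. Then $0\leq C\leq I$. Expanding the square shows that $C$ commutes with $B_0$ and $B_1$, and that
\begin{equation}\label{eq:ids}
\begin{aligned}
B_0B_1B_0&=CB_0,&\qquad\bar B_0B_1\bar B_0&=\bar C\bar B_0,\\
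B_1\bar B_0B_1&=\bar CB_1,&\bar B_1\bar B_0\bar B_1&=C\bar B_1.
\end{aligned}
\end{equation}
For $v\in H$ let $\mu_v$ be the spectral measure defined by $\int h\,d\mu_v=\langle v,h(C)v\rangle$. Put $\varphi=A_n\psi$, $\chi=\bar A_n\psi$, $\alpha=\mu_\varphi$ and $\nu=\mu_\chi$. These measures have the stated masses. The two zeros at level $n$ say that $\bar B_0\varphi=0$ and $B_1\chi=0$.

If $T$ commutes with every $A_z$, then for each $z$,
\begin{equation}\label{eq:pyth}
\|TA_z\psi\|^2+\|T\bar A_z\psi\|^2=\|T\psi\|^2=\|T\varphi\|^2+\|T\chi\|^2.
\end{equation}
Taking $T=B_1$ and $T=\bar B_0$, and using (\ref{eq:ids}), gives (\ref{eq:pis}). Next take
\[
T=\lambda(C)\bar B_0+\tau(C)\bar B_0B_1.
\]
Then $T\varphi=\tau(C)\bar B_0B_1B_0\varphi$ and $T\chi=\lambda(C)\bar B_0\bar B_1\chi$. By (\ref{eq:ids}) and (\ref{eq:pyth}), $\|T\psi\|^2$ equals the right side of (\ref{eq:quad}).

For (a), let $v=A_*\psi$ and $\mu=\mu_v$. Here $v=\bar B_0v$, so $\|v\|^2=p_{00|*}$ and
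\[
\int(1-c)\,d\mu=\|B_1v\|^2=\pi_1-p_{11|*}.
\]
Also $Tv=\{\lambda(C)+\bar C\tau(C)\}v$. Thus (\ref{eq:quad}) is the inequality $\|Tv\|^2\leq\|T\psi\|^2$.

For (b), let $v=\bar A_*\psi$. Here $v=B_1v$ and $\|\bar B_0v\|^2=D$, so $D\geq0$. With the constant functions $\lambda=D$ and $\tau=q$ we have $Tv=(q+D)\bar B_0v$. Hence
\[
(q+D)^2D\;\leq\;q^2\int c(1-c)\,d\alpha+D^2(q+D),
\]
which rearranges to the claim.\hfill$\Box$

\bigskip

We now label the levels $0,1,\ldots,n,*$, so that $K=n+2$. Let $a_j>0$ and $1\geq c_1\geq\cdots\geq c_n\geq0$. We say that $p$ has a \emph{staircase} with steps $(a_1,c_1),\ldots,(a_n,c_n)$ if
\begin{equation}\label{eq:stair}
p_{00|k}=0,\qquad p_{01|k}=\sum_{j\leq k}a_j,\qquad p_{11|k}=\sum_{j>k}a_jc_j\qquad(k=0,\ldots,n).
\end{equation}
Classically, these levels describe monotone selection. A group of size $a_j$, with response rate $c_j$ under treatment, leaves treatment at level $j$. We put $w=\sum_ja_j$ and $m=\sum_ja_jc_j$.

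A summand is \emph{attached at step $j$} if $\sigma_k=0$ for $k<j$, while for $j\leq k\leq n$ we have $\sigma_k=aff^\top$ (for a block) or $\sigma_k=\rho$ (for a classical type). A block attached at step $j$ contributes $(0,0,ac)$ to the table at levels $k<j$, and $(0,a,0)$ at levels $j\leq k\leq n$. These contributions do not depend on $N$.

\begin{lemma}\label{lem:stair}
If $p$ has a staircase, then $\pi_1=m$, and the measure $\alpha$ constructed in Lemma~\ref{lem:main} satisfies
\[
\int d\alpha=w,\qquad\int c\,d\alpha=m,\qquad\int(c-t)_+\,d\alpha\;\geq\;\sum_ja_j(c_j-t)_+\quad(0\leq t\leq1).
\]
\end{lemma}

\noindent{\it Proof:} Since $A_0\psi=0$, we have $\pi_1=p_{11|0}=m$. The two equalities now follow from Lemma~\ref{lem:main}. For the inequality, let $k$ be the number of indices with $c_j>t$, and let $v=A_k\psi$. Then $v=B_0v$, so
\[
\int d\mu_v=\sum_{j\leq k}a_j,\qquad\int c\,d\mu_v=\|B_1v\|^2=\pi_1-p_{11|k}=\sum_{j\leq k}a_jc_j.
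\]
For a Borel set $J$, (\ref{eq:pyth}) with $T=1_J(C)B_1$ gives $\int_Jc\,d\mu_v\leq\int_Jc\,d\alpha$. Hence $\mu_v\leq\alpha$ on $(0,1]$, and
\[
\int(c-t)_+\,d\alpha\;\geq\;\int(c-t)_+\,d\mu_v\;\geq\;\int(c-t)\,d\mu_v\;=\;\sum_ja_j(c_j-t)_+.
\]
\hfill$\Box$

\bigskip

Lastly we choose the functions to be used in (\ref{eq:quad}). Fix $n\geq1$ and let $b_j=1/(j+1)$ for $j=1,\ldots,n$. For a parameter $1<u\leq\sqrt2$, define
\begin{gather*}
\xi=\frac{u^2-1}{2u},\qquad\ell(c)=(2+u^2)(1-c)-1,\\
\lambda(c)=\min\Bigl\{\frac{\xi}{\sqrt c},\ \sqrt{\ell(c)_+}\Bigr\},\qquad
\tau(c)=\frac{\sqrt{\ell(c)_+}-\lambda(c)}{1-c},
\end{gather*}
with $\xi/0=\infty$ and $\tau(1)=0$. Both functions are bounded, and they vanish on $[3/4,1]$. They satisfy
\begin{equation}\label{eq:props}
\{\lambda+(1-c)\tau\}^2=\ell_+,\qquad c\lambda^2\leq\xi^2.
\end{equation}
We put $G(c)=c(1-c)\tau(c)^2$, $\lambda_j=\lambda(b_j)$ and $\tau_j=\tau(b_j)$.

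\begin{lemma}\label{lem:F}
For all $u$ sufficiently close to $1$, we have $b_j\lambda_j^2=\xi^2$ and $\tau_j>0$ for every $j$, and there is a function
\[
F(c)=F_0+F_1c-\sum_{j=1}^{n-1}\omega_j(c-t_j)_+,\qquad\omega_j>0,\quad b_{j+1}<t_j<b_j,
\]
such that $F\geq G$ on $[0,1]$, with equality exactly at $b_n,\ldots,b_1$ and $1$. As $u\downarrow1$, each $\lambda_j$ tends to $0$ and each $\tau_j$ tends to a positive limit.
\end{lemma}

The proof is a calculation with tangent lines, given in Appendix~\ref{app:F}.

\bigskip

\noindent{\it Proof:} (Theorem~\ref{thm:one})\par
\noindent Let $n=K-2$, take $u$ as in Lemma~\ref{lem:F}, and put
\[
\eta=\Bigl(n+1+\sum_j\frac{\tau_j}{\lambda_j}\Bigr)^{-1},\qquad N_j=\frac{\eta\tau_j}{\lambda_j},\qquad
s_j=\frac{\eta b_j\tau_j}{\lambda_j+(1-b_j)\tau_j}.
\]
For each $j$, attach the block $(\eta,b_j,N_j)$ at step $j$, and in it take $\sigma_*=s_jgg^\top$. This $s_j$ is the largest value allowed by (\ref{eq:smax}). Add a summand of type AR and mass $\eta$, attached at step $1$ and treated at $*$.

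The total mass is $1$, so Lemma~\ref{lem:steer} gives a distribution $p$ with $\Iq(p)\neq\emptyset$. It has a staircase with steps $(2\eta,3/4),(\eta,b_2),\ldots,(\eta,b_n)$, and
\begin{equation}\label{eq:star}
p_{00|*}=\sum_js_j,\qquad p_{01|*}=0,\qquad p_{11|*}=m-\sum_j(1-b_j)s_j.
\end{equation}
Table~\ref{tab:three} displays the case $K=3$. We show in three steps that $p$ satisfies (a), (b) and (c) when $u$ is close to $1$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$z$&$p_{00|z}$&$p_{01|z}$&$p_{10|z}$&$p_{11|z}$\\\hline
$0$&$0$&$0$&$1-3\eta/2$&$3\eta/2$\\
$1$&$0$&$2\eta$&$1-2\eta$&$0$\\
$*$&$\eta-2\eta^2$&$0$&$(1-\eta)^2$&$\eta+\eta^2$
\end{tabular}
\caption{The distribution of Theorem~\ref{thm:one} for $K=3$ and small $\eta>0$. Under (qu) it identifies $\pi_0=1/2+\eta$ and $\pi_1=3\eta/2$.\label{tab:three}}
\end{table}

\subsection*{(1) Proof that few units are untreated}

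By Lemma~\ref{lem:F}, $\eta\to0$ as $u\downarrow1$. Since $s_j\leq\eta b_j/(1-b_j)\leq\eta$, we have $P(X\!=\!0\mid Z\!=\!z)\leq(n+1)\eta$ at every level. This gives (a).

\subsection*{(2) Proof that $\Iq(p)$ is a single point}

Take any realization of $p$. By Lemma~\ref{lem:proj} we may assume that it consists of projections. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
(2+u^2)(m-p_{11|*})-p_{00|*}=\int\ell\,d\mu
&\leq\int\ell_+\,d\mu\\
&\leq\int G\,d\alpha+\int c\lambda^2\,d\nu\\
&\leq\int F\,d\alpha+\xi^2(1-w)\\
&\leq\sum_ja_jF(c_j)+\xi^2(1-w).
\end{aligned}
\end{equation}
The equality and the second inequality follow from Lemma~\ref{lem:main}(a) and (\ref{eq:props}). The third inequality uses (\ref{eq:props}) and Lemma~\ref{lem:F}, and the fourth uses Lemma~\ref{lem:stair}. So far we have used only that $p$ has a staircase and that $p_{01|*}=0$.

For our $p$ the two ends of (\ref{eq:chain}) agree. By (\ref{eq:star}), the left end is
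\[
\sum_j\ell(b_j)s_j=\sum_j\eta b_j\tau_j\{\lambda_j+(1-b_j)\tau_j\}=\xi^2\sum_jN_j+\eta\sum_jG(b_j).
\]
This equals the right end, since $\sum_jN_j=1-w$, $F(b_j)=G(b_j)$, and $2F(3/4)=F(1/2)+F(1)=G(1/2)$. Hence every inequality in (\ref{eq:chain}) is an equality.

Equality in the third implies that $\alpha$ is carried by $\{b_n,\ldots,b_1,1\}$. It also implies that $\nu$ is carried by $\{c:c\lambda(c)^2=\xi^2\}$. This is a subset of $(0,1)$ that contains every $b_j$, and on it $\lambda>0$.

Equality in the fourth fixes $\int(c-t_j)_+\,d\alpha$ for each $j<n$. Since the mass and first moment of $\alpha$ are known, it also fixes $\int(t_j-c)_+\,d\alpha$. Taking $j=n-1,\ldots,1$ determines in turn the masses at $b_n,\ldots,b_2$. The total mass and first moment then determine the masses at $1/2$ and $1$. The solution is
\[
\alpha=\eta\,(\delta_{b_1}+\cdots+\delta_{b_n}+\delta_1).
\]

Equality in the second says that (\ref{eq:quad}) is tight at $(\lambda,\tau)$. For a bounded Borel function $h$ and real $\theta$, replace this pair by $(\lambda+\theta(1-c)h,\ \tau-\theta h)$. The left side of (\ref{eq:quad}) is unchanged, so the right side is minimized at $\theta=0$. Differentiating gives
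\[
\int h\,c(1-c)\lambda\,d\nu=\int h\,c(1-c)\tau\,d\alpha.
\]
Thus $\lambda\,d\nu=\tau\,d\alpha$ on $(0,1)$, and so $\nu=\sum_jN_j\delta_{b_j}$. By (\ref{eq:pis}), every realization has $\pi_0=1-\sum_jN_jb_j$ and $\pi_1=m$. This gives (b).

\subsection*{(3) Proof that $\Iq(p^{-z})$ contains a long segment}

Divide the table of $p$ by $\eta$. At the levels $0,\ldots,n$ the result does not depend on $u$. At the level $*$ it is $(S_u,0,R_u)$, where by (\ref{eq:star}) and Lemma~\ref{lem:F},
\[
S_u\to W\equiv\sum_j\frac{b_j}{1-b_j},\qquad R_u\to1\qquad\text{as }u\downarrow1.
\]

\noindent\emph{Claim.} There is a constant $M$, depending only on $n$, such that for every level $z$ and all $u$ close to $1$, this rescaled table with $z$ deleted is the table of a configuration of mass at most $M$.

\medskip

The claim implies (c). Multiply $\rho$ and all the $\sigma$'s of that configuration by $\eta$. Bring the mass up to $1$ with types NR and HU, treated at every level; these add nothing to the table or to $\pi_1$. As their proportions vary, $\pi_0$ ranges over a subinterval of $[0,1]$ of length at least $1-\eta M$. This interval contains $[\varepsilon,1-\varepsilon]$ once $\eta M\leq\varepsilon$.

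To prove the claim, start with the blocks $(1,b_j,N)$ attached at the steps $j=1,\ldots,n$, and a unit mass of AR attached at step $1$. For any $N$ this reproduces the levels $0,\ldots,n$. If $z=*$, take $N=0$ and we are done.

Suppose that $z\neq*$. At the level $*$, treat the AR summand, and in each block take $\sigma_*=sgg^\top$ with $s$ maximal. A block $(a,c,N)$ then contributes $(s,0,ac-(1-c)s)$. By (\ref{eq:smax}), $s<ac/(1-c)$, and this contribution tends to $(ac/(1-c),0,0)$ as $N\to\infty$.

Write $(S,0,R)$ for the total at the level $*$, and $m'=\tr(\rho E_1)$. At present $(S,R)\to(W,1)$ as $N\to\infty$, and $m'=1+\sum_jb_j\geq3/2$. We will alter the configuration, leaving the retained staircase levels unchanged, so that for some finite $N$,
\begin{equation}\label{eq:slack}
S<W,\qquad R<1<m'.
\end{equation}

If $z=0$, change mass $1/4$ of AR into HU, with the same treatments. This mass is untreated at the levels $1,\ldots,n$, so the table there is unchanged. Now $S<W$, $R\to3/4$ and $m'\geq5/4$, giving (\ref{eq:slack}).

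If $1\leq z\leq n$, first move a mass $\beta\geq0$ from the AR summand into the first block, which becomes
\[
\Bigl(1+\beta,\ \frac{1/2+\beta}{1+\beta},\ N\Bigr).
\]
This changes neither the staircase nor $m'$. Then proceed as follows.
\begin{itemize}
\item If $z<n$, replace the blocks $(a,c,N)$ and $(\tilde a,\tilde c,N)$ at steps $z$ and $z+1$ by the single block $(a+\tilde a,\,(ac+\tilde a\tilde c)/(a+\tilde a),\,N)$, attached at step $z$. Among the staircase levels, only the deleted one is affected.
\item If $z=n$, replace the block $(a,c,N)$ at step $n$ by a mass $ac$ of HE, treated at the levels $0,\ldots,n-1$ and untreated at $*$.
\end{itemize}
In both cases $m'$ is unchanged and $R\to1-\beta$. For $\beta=0$ the limit of $S$ is strictly less than $W$. In the first case this holds because $c/(1-c)$ is strictly convex, and in the second because $ac<ac/(1-c)$. The limit is continuous in $\beta$, so (\ref{eq:slack}) holds for a small $\beta>0$ and a large $N$.

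Fix such a configuration; it does not depend on $u$. For $u$ close to $1$, (\ref{eq:slack}) gives $S<S_u$ and $R<R_u<m'$. Multiplying $\sigma_*$ by $\theta\in[0,1]$ changes the entry at $*$ to $(\theta S,\,0,\,m'-\theta(m'-R))$. Choose $\theta$ so that the last coordinate is $R_u$. Finally add a mass $S_u-\theta S\leq W$ of NR, untreated only at $*$. This gives the required table, with mass bounded independently of $u$. There are finitely many $z$, so the claim follows.\hfill$\Box$

\bigskip

The zeros in $p$ are not needed for an approximate version of the theorem. There is also an analogue for testing the model.

\begin{corollary}\label{cor:one}
Let $K\geq3$ and $0<\varepsilon<1/2$.
\begin{itemize}
\item[\rm(a)] There is a non-empty open set of strictly positive distributions $p$ with $K$ levels that satisfy {\rm(a)} and {\rm(c)} of Theorem~\ref{thm:one}, and for which $\Iq(p)$ is non-empty with diameter at most $\varepsilon$.
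\item[\rm(b)] There is a distribution with $K$ levels that is incompatible with {\rm(qu)}, but becomes compatible when any one level is deleted.
\end{itemize}
\end{corollary}

\noindent{\it Proof:} (a) The uniform distribution satisfies (\ref{eq:nat}) and (\ref{eq:joint}) strictly when the four types are equally likely. It therefore has an open neighborhood $O$ of strictly positive distributions compatible with (cl). Take $p$ from Theorem~\ref{thm:one} with $\varepsilon/2$ in place of $\varepsilon$, and consider $(1-\beta)p+\beta O$ for $0<\beta\leq\varepsilon/2$. By convexity, its members are compatible with (qu) and satisfy (a) and (c). The set of triples $(p,\pi_0,\pi_1)$ allowed by (qu) is compact, being a linear image of the compact set of commuting-operator correlations \citep{fritz12}. Hence the diameters of their identified sets tend to $0$ with $\beta$, uniformly over $O$.

(b) For small $\eta$, double the table of $p$, and let $p_{10|z}$ take up the remainder. By the claim in step (3), every deletion is compatible with (qu) once $2\eta M\leq1$. The doubled distribution has a staircase with steps $(2a_j,c_j)$. Since (\ref{eq:chain}) was an equality for $p$, a realization would give $2\xi^2(1-w)\leq\xi^2(1-2w)$, which is false.\hfill$\Box$

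\bigskip

By contrast, (cl) can always be tested four levels at a time. This follows by applying Helly's theorem to (\ref{eq:nat}) and (\ref{eq:joint}) in the three-dimensional simplex.

The restriction to $K\geq3$ in Theorem~\ref{thm:one} is necessary when $\varepsilon<1/4$. Suppose that (a) holds and $\Ic(p)\neq\emptyset$. Then (\ref{eq:nat}) gives $p_{11|\tilde z}\leq p_{11|z}+\varepsilon$, so the lower bound (\ref{eq:rr}) is at most $2\varepsilon$. By symmetry the upper bound is at least $1-2\varepsilon$, and (b) fails. Thus any distribution with properties (a) and (b) falsifies (cl). For $K=2$, however, (cl) and (qu) admit the same observed distributions \citep{hlp14,vh19}.

Several ingredients of the construction come from work on Bell experiments. The pattern of zeros adapts that of \citet{hardy93}, and the limit of weak entanglement appears in \citet{eberhard93}. The recovery of a state from an extremal Hardy experiment is due to \citet{rabelo12}. A level at which everyone is treated is the dummy input of \citet{vh19}. What the staircase adds is one constraint on the spread of $\alpha$ for each further level.

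\section{Bounds when the Classical Model is Not Falsified}

We next find the sharp bounds for a family of distributions that are compatible with (cl).

\begin{theorem}\label{thm:two}
Suppose that $p$ has a staircase, that $p_{10|*}=0$, and that $q\equiv p_{00|*}>0$. Put
\[
V=\sum_{j=1}^na_jc_j(1-c_j),\qquad\Delta=\tfrac12\bigl(\sqrt{q^2+4qV}-q\bigr).
\]
Then under {\rm(qu)}, $\pi_1=m$ and
\begin{equation}\label{eq:bounds}
1-q-\Delta\;\leq\;\pi_0\;\leq\;1-q.
\end{equation}
Suppose in addition that $n\geq2$ and
\begin{equation}\label{eq:side}
1=c_1>\cdots>c_n>0,\qquad m-a_1\leq p_{11|*}\leq a_1,\qquad q(w-m)\leq\Delta(1-w).
\end{equation}
Then every value in {\rm(\ref{eq:bounds})} is attained, whereas $\Ic(p)=\{(1-q,m)\}$.
\end{theorem}

\noindent{\it Proof:} We have $c(1-c)=c-2\int_0^1(c-t)_+\,dt$. Lemma~\ref{lem:stair} therefore gives $\int c(1-c)\,d\alpha\leq V$, as well as $\pi_1=m$. Since $\Delta(q+\Delta)=qV$, Lemma~\ref{lem:main}(b) gives $0\leq D\leq\Delta$, which is (\ref{eq:bounds}).

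Now assume (\ref{eq:side}). Put $\kappa=q/\Delta$, so that $\kappa V=q+\Delta$ and $\kappa(w-m)\leq1-w$. By convexity it is enough to attain the two endpoints.

For the lower endpoint, attach the block $(a_j,c_j,\kappa a_j(1-c_j))$ at each step $j\geq2$. In it take
\[
\sigma_*=\rho-s_je_1e_1^\top,\qquad s_j=\frac{\kappa a_jc_j}{1+\kappa},
\]
as (\ref{eq:smax}) permits. The blocks contribute nothing to $p_{10|*}$, and $\sum_js_j\leq m-a_1$ to $p_{11|*}$. Their contribution to $p_{00|*}$ is
\[
\kappa V-\frac{\kappa V}{1+\kappa}=q.
\]
Attach a mass $a_1$ of AR at step $1$. At the level $*$, treat a part of it of mass $p_{11|*}-\sum_js_j$, and leave the rest untreated. The remaining mass is $1-w-\kappa(w-m)\geq0$; let it be of type HU, untreated only at $*$. This configuration reproduces $p$ and has $1-\pi_0=\kappa V=q+\Delta$.

For the upper endpoint, note that $q\leq\kappa V\leq\kappa(w-m)\leq1-w$. At each step $j$ attach a mass $a_jc_j$ of AR and a mass $a_j(1-c_j)$ of HU. Add a mass $q$ of NR and a mass $1-w-q$ of HU, both treated at the levels $0,\ldots,n$. At the level $*$, treat a mass $p_{11|*}$ of AR and no one else. This reproduces $p$, obeys (cl), and has $\pi_0=1-q$.

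Finally, under (cl), (\ref{eq:joint}) at the level $n$ gives $P(\text{HE})=0$, and at the level $*$ it gives $P(\text{NR})\leq q$. So $\pi_0\geq1-q$, and $\Ic(p)$ has no other point.\hfill$\Box$

\bigskip

In the classical reading of (\ref{eq:stair}), $V$ is the variance of $Y(x_1)$ left unexplained by the level at which a unit leaves treatment. Deleting an intermediate level merges two groups and so increases $V$. This leads to an explicit lower bound on the loss.

\begin{corollary}\label{cor:two}
Let $k\geq1$ and $K\geq2k+5$. There is a distribution with $K$ levels, compatible with {\rm(cl)}, such that under {\rm(qu)} the sharp upper bound on the ACE from any $k$ levels exceeds that from all $K$ levels by at least $1/\{111(k+1)^2\}$.
\end{corollary}

\noindent{\it Proof:} Partition $[0,1]$ into intervals of lengths $l_i$. Form the staircase whose first step is $(1/4,1)$, and whose other steps have $a=l_i/4$ and $c$ equal to the midpoint of the $i$th interval, in decreasing order. Let $p_{10|*}=0$, $q=1/8$ and $p_{11|*}=1/4$. Then $w=1/2$, $m=3/8$, and
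\[
V=\frac1{24}+\frac1{48}\sum_il_i^3,\qquad
\Delta=\frac1{16}\Biggl(\sqrt{\frac73+\frac23\sum_il_i^3}\;-1\Biggr)>\frac1{32}.
\]
So (\ref{eq:side}) holds for every partition, and the sharp upper bound on the ACE is $\Delta-1/2$.

Let $p$ correspond to $K-3$ equal intervals, for which $\sum_il_i^3\leq1/\{4(k+1)^2\}$. Given any $k$ levels, adjoin the levels $0,1,n,*$; this can only lower the upper bound. The result is the distribution for a partition into at most $k+1$ intervals, for which $\sum_il_i^3\geq1/(k+1)^2$. Both square roots are at most $\sqrt3$, so the two values of $\Delta$ differ by at least
\[
\frac1{16}\cdot\frac1{2\sqrt3}\cdot\frac23\cdot\frac3{4(k+1)^2}\;>\;\frac1{111(k+1)^2}.
\]
\hfill$\Box$

\bigskip

We do not know whether, for distributions compatible with (cl), the loss can stay bounded away from zero as $k\to\infty$.

\subsection{Variation dependence of $\pi_0$ and $\pi_1$}

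Under both (cl) and (mi), the sharp bounds on the ACE are differences of the sharp bounds on $\pi_1$ and $\pi_0$. Under (qu) this fails even for a binary instrument.

\begin{theorem}\label{thm:three}
Let $Z$ have the two levels $n$ and $*$, with
\[
p_{01|n}=p_{10|n}=\tfrac12,\qquad p_{00|*}=p_{11|*}=\tfrac16,\qquad p_{01|*}=\tfrac23.
\]
Then $p$ is compatible with {\rm(cl)}, and $\Iq(p)$ is not a rectangle. Over $\Iq(p)$ we have $\max(\pi_1-\pi_0)=-1/3$, whereas $\max\pi_1-\min\pi_0\geq-1/4$.
\end{theorem}

\noindent{\it Proof:} The block $(\frac12,\frac12,\frac12)$, with $\sigma_n=\frac12ff^\top$ and $\sigma_*=\rho-\frac16e_1e_1^\top$, reproduces $p$ and has $(\pi_0,\pi_1)=(\frac34,\frac14)$.

Next take AR, NR and HU with masses $\frac12$, $\frac16$ and $\frac13$. At the level $n$ leave only AR untreated, and at the level $*$ treat only a mass $\frac16$ of AR. This reproduces $p$ under (cl), with $(\pi_0,\pi_1)=(\frac56,\frac12)$.

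For any realization, Lemma~\ref{lem:main}(b) and (\ref{eq:pis}) give
\[
\tfrac56-\pi_0=D\leq\int c(1-c)\,d\alpha\leq\int(1-c)\,d\alpha=\tfrac12-\pi_1.
\]
Thus $\pi_1-\pi_0\leq-1/3$. The second configuration attains this value, and the corner $(\frac34,\frac12)$ is excluded.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Agresti et al.(2022)]{agresti22}
Agresti, I., D. Poderini, B. Polacchi, N. Miklin, M. Gachechiladze, et al. (2022). Experimental test of quantum causal influences. \emph{Science Advances} 8, eabm1515.

\bibitem[Balke and Pearl(1997)]{bp97}
Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{J. Amer. Statist. Assoc.} 92, 1171--1176.

\bibitem[Chaves et al.(2018)]{chaves18}
Chaves, R., G. Carvacho, I. Agresti, V. Di Giulio, L. Aolita, S. Giacomini, and F. Sciarrino (2018). Quantum violation of an instrumental test. \emph{Nature Physics} 14, 291--296.

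\bibitem[Eberhard(1993)]{eberhard93}
Eberhard, P. H. (1993). Background level and counter efficiencies required for a loophole-free Einstein--Podolsky--Rosen experiment. \emph{Phys. Rev. A} 47, R747--R750.

\bibitem[Fritz(2012)]{fritz12}
Fritz, T. (2012). Tsirelson's problem and Kirchberg's conjecture. \emph{Rev. Math. Phys.} 24, 1250012.

\bibitem[Gachechiladze et al.(2020)]{gmc20}
Gachechiladze, M., N. Miklin, and R. Chaves (2020). Quantifying causal influences in the presence of a quantum common cause. \emph{Phys. Rev. Lett.} 125, 230401.

\bibitem[Halmos(1969)]{halmos69}
Halmos, P. R. (1969). Two subspaces. \emph{Trans. Amer. Math. Soc.} 144, 381--389.

\bibitem[Hardy(1993)]{hardy93}
Hardy, L. (1993). Nonlocality for two particles without inequalities for almost all entangled states. \emph{Phys. Rev. Lett.} 71, 1665--1668.

\bibitem[Henson et al.(2014)]{hlp14}
Henson, J., R. Lal, and M. F. Pusey (2014). Theory-independent limits on correlations from generalized Bayesian networks. \emph{New J. Phys.} 16, 113043.

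\bibitem[Hughston et al.(1993)]{hjw93}
Hughston, L. P., R. Jozsa, and W. K. Wootters (1993). A complete classification of quantum ensembles having a given density matrix. \emph{Phys. Lett. A} 183, 14--18.

\bibitem[Manski(1990)]{manski90}
Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{Amer. Econ. Rev.} 80, 319--323.

\bibitem[Miklin et al.(2022)]{miklin22}
Miklin, N., M. Gachechiladze, G. Moreno, and R. Chaves (2022). Causal inference with imperfect instrumental variables. \emph{J. Causal Inference} 10. arXiv:2111.03029.

\bibitem[Pironio(2014)]{pironio14}
Pironio, S. (2014). All CHSH polytopes. arXiv:1402.6914.

\bibitem[Rabelo et al.(2012)]{rabelo12}
Rabelo, R., Y. Z. Law, and V. Scarani (2012). Device-independent bounds for Hardy's experiment. \emph{Phys. Rev. Lett.} 109, 180401.

\bibitem[Richardson and Robins(2014)]{rr14}
Richardson, T. S. and J. M. Robins (2014). ACE bounds; SEMs with equilibrium conditions. \emph{Statistical Science} 29, 363--366.

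\bibitem[Richardson and Robins(2024)]{rr24}
Richardson, T. S. and J. M. Robins (2024). Assumptions and bounds in the instrumental variable model. arXiv:2401.13758.

\bibitem[Robins(1989)]{robins89}
Robins, J. M. (1989). The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In \emph{Health Service Research Methodology: A Focus on AIDS}, 113--159.

\bibitem[Song et al.(2024)]{song24}
Song, Y., F. R. Guo, K. C. G. Chan, and T. S. Richardson (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

\bibitem[Van Himbeeck et al.(2019)]{vh19}
Van Himbeeck, T., J. B. Brask, S. Pironio, R. Ramanathan, A. B. Sainz, and E. Wolfe (2019). Quantum violations in the Instrumental scenario and their relations to the Bell scenario. \emph{Quantum} 3, 186.

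\bibitem[Zambrini Cruzeiro and Gisin(2026)]{zcg26}
Zambrini Cruzeiro, E. and N. Gisin (2026). How many settings can a tight Bell inequality require? arXiv:2611.37893.

\end{thebibliography}

\appendix

\section{Construction of the function $F$ in Lemma~\ref{lem:F}\label{app:F}}

As $u\downarrow1$ we have $\xi\to0$ and $\ell(b_j)\to2-3b_j>0$. Hence eventually $\lambda_j=\xi/\sqrt{b_j}$, which tends to $0$, and $\tau_j\to\sqrt{2-3b_j}/(1-b_j)>0$.

From the definitions, $G(1)=0$ and
\[
G(c)=\frac{\bigl(\sqrt{c\,\ell(c)_+}-\xi\bigr)_+^2}{1-c}\qquad(0\leq c<1).
\]
We give $n$ lines that lie above $G$.

Let $L_1(c)=(1-c)/u^2$. Where $\ell(c)\geq0$, the inequality of arithmetic and geometric means gives
\[
\sqrt{c\,\ell(c)}\;\leq\;\frac12\Bigl(uc+\frac{\ell(c)}u\Bigr)\;=\;\xi+\frac{1-c}u.
\]
Equality holds exactly when $u^2c=\ell(c)$, that is, at $c=1/2$. Where $\ell(c)<0$ we have $G(c)=0$. Thus $L_1\geq G$ on $[0,1]$, with equality exactly at $b_1=1/2$ and at $1$.

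For $j\geq2$ let $L_j$ be the tangent to $G$ at $b_j$. As $u\downarrow1$, $G$ converges uniformly on $[0,1]$ to
\[
G_1(c)=\begin{cases}3c+1-1/(1-c),&0\leq c\leq2/3,\\0,&2/3\leq c\leq1.\end{cases}
\]
The first two derivatives converge uniformly on compact subsets of $(0,2/3)$. On $[0,2/3)$ we have $G_1''=-2/(1-c)^3<0$, so the tangent to $G_1$ at $b_j$ is strictly above $G_1$ on $[0,2/3]\setminus\{b_j\}$. Its value at $1$ is $4-2/(1-b_j)$, which is positive since $b_j<1/2$. It is therefore strictly above $G_1$ on $[2/3,1]$ as well.

Choose an open interval $J$ containing $b_j$, with closure in $(0,2/3)$. For $u$ close to $1$, $G$ is strictly concave on $J$, so $L_j>G$ on $J\setminus\{b_j\}$. On the compact set $[0,1]\setminus J$, the function $L_j-G$ converges uniformly to a positive continuous function. Hence, for $u$ close to $1$, $L_j\geq G$ on $[0,1]$, with equality only at $b_j$.

Let $F=\min_jL_j$. Then $F\geq G$, with equality exactly at $b_n,\ldots,b_1$ and $1$. Each line attains the minimum on an interval. Moreover $L_j$ is the only line that attains it at $b_j$, and $L_1$ is the only line that attains it at $1$. So the concave function $F$ has exactly one change of slope in each interval $(b_{j+1},b_j)$, and no others. This is the required form.\hfill$\Box$

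\section{Relation to the number of settings in a Bell experiment}

A triple $(p,\pi_0,\pi_1)$ specifies the numbers $\langle A_z\rangle$, $\langle B_i\rangle$ and $\langle A_zB_i\rangle$; for example $\langle A_zB_1\rangle=\pi_1-p_{11|z}$. It is thus equivalent to the table of a Bell experiment with binary outcomes, in which one party has the settings $z$ and the other has two settings \citep{gmc20}.

Such a table has a classical model if and only if it obeys the CHSH inequalities, each of which involves two values of $z$; see \citet{pironio14} and the references there. This is the counterpart of (\ref{eq:rr}). \citet{zcg26} determine the exact finite cutoff for classical models when the second party has a given number of settings and outcomes. Our construction shows that no finite cutoff exists for membership in the quantum set, even when that party has only two binary settings.

To see this, let $n\geq1$ and take the doubled distribution from the proof of Corollary~\ref{cor:one}(b), with $2\eta M\leq1/2$. Keep the settings $1,\ldots,n,*$, and set $(\pi_0,\pi_1)=(1/2,2m)$, where $m$ refers to the distribution before doubling. This table has no quantum realization, since adjoining $A_0=0$ would realize the doubled distribution.

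Now delete any one of its $n+1$ settings. In step (3), $m'=m/\eta$ for every deletion other than $z=0$. The resulting configuration, scaled by $2\eta$, therefore has $\pi_1=2m$, and the NR and HU masses can be chosen to give $\pi_0=1/2$. Hence the table restricted to any proper subset of these settings has a quantum realization.

\end{document}
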